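# Not All Losses Are Created Equal: A Depth Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross entropy (CE), focal loss (FL), label smoothing (LS) and mean squared error (MSE) share their neural collapse minimizers in the unconstrained feature model. Together with experiments, this has led to the claim that they also share their test performance once the network is large and fully trained. We show that no amount of width makes this true in general, at any depth. For every $L\ge2$ we construct a balanced, noiseless two-class problem on which globally optimal depth-$L$ ReLU networks are nearly perfect under CE and FL, but essentially no better than chance under LS and MSE. The failure holds for every width and every weight decay, including the interpolating regime. One more layer removes it: on any data separated at depth $L$, all four losses obey the same sample bound at depth $L+1$. At equal depth, the gap in sample size is at least polynomial for every $L$ and exponential for $L=2$. It is superpolynomial at every depth if and only if the depth hierarchy of $\mathsf{TC}^0$ is infinite.

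## 1 Introduction

Training a classifier begins with the choice of a loss. CE is the default, while LS [1], FL [2] and MSE [3] have each been reported to match or beat it. Zhou et al. [4] studied this choice through *neural collapse* (NC) [5], in which the training features of each class merge and the class means form a regular simplex. Treating the features as free variables, they showed that a broad family of losses has NC minimizers. They then varied the width and training time of networks of fixed depth and found nearly equal test accuracies. They concluded that the loss hardly matters on test data, provided the network has enough approximation power and is trained long enough.

The training half of this picture has since been extended to end-to-end architectures [6]. The test half has been proved for certain overparameterized linear models, where CE and MSE select the same or nearly the same classifier [7, 8, 9]. In the other direction, minimizers of the square loss can misclassify training points [10], but this does not address networks that fit their data. To our knowledge, the test claim has remained open for deep networks of unrestricted width.

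**Contributions.** We study global minimizers of the end-to-end training objective with weight decay, and prove two complementary statements.

> *At every depth, CE and FL can be almost perfect on **test** data while LS and MSE do essentially no better than chance, whatever the width and weight decay.*

> *One more layer gives LS and MSE the same margin-based guarantee as CE and FL.*

The reason is that LS and MSE ask for collapsed outputs, whereas CE and FL ask only for separated outputs. Turning separation into collapse can cost a whole layer. We also quantify the gap at equal depth, and show that enlarging it beyond a polynomial at all depths is equivalent to an open problem on threshold circuits.

Two earlier works are closest in technique. Daniely et al. [11] showed that kernel methods fail under every convex loss on certain noisy halfspace problems. We borrow their design of two nearby clusters guarded by a rare third component, and their use of Chebyshev polynomials. Parkinson et al. [12] separated depths two and three in the sample complexity of norm-regularized regression. We borrow their comparison of a minimizer with an interpolant. Neither work separates one loss from another, and a large regression error need not produce wrong signs. Recent depth hierarchies [13, 14] concern approximation. Our connection with circuits follows the line of Maass et al. [15] and Vardi and Shamir [16].

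## 2 The Problem Setup

Inputs satisfy $\|x\|\le2$ in a Euclidean space of any dimension, and labels are $y=\pm1$. Distributions are balanced, and the training set has $N/2$ independent samples from each class. A network of depth $L$ and width $m$ is

$$g(x)=W_L\,\sigma(\cdots\sigma(W_1x+b_1)\cdots)+b_L,\qquad \sigma(z)=\max(z,0),$$

with scalar output and $m$ neurons per hidden layer. Its test error is $\operatorname{err}(g)=\Pr(yg(x)\le0)$.

### 2.1 The Four Training Losses

With two classes, $g$ is the difference of the logits. In terms of the margin $t=yg(x)$,

$$\ell_{\rm CE}=\log(1+e^{-t}),\qquad \ell_{\rm FL}=(1+e^{t})^{-\gamma}\ell_{\rm CE},\qquad \ell_{\rm LS}=\ell_{\rm CE}+\tfrac{\alpha}{2}t,\qquad \ell_{\rm MSE}=\tfrac12(t-\beta)^2,$$

where $\gamma\ge0$, $0<\alpha<1$ and $\beta>0$.

### 2.2 Problem Formulation for End-to-End Training

A *minimizer* means a global minimizer, at a given depth and width, of

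$$\widehat R(g)+\frac\lambda2\sum_{l=1}^L\|W_l\|_F^2,\qquad \widehat R(g)=\frac1N\sum_{i=1}^N\ell(y_ig(x_i)),\qquad\lambda>0.\tag{1}$$

Biases are not decayed. Training two logits gives the same classifiers after rescaling $\lambda$. Indeed, the sum of the logits is ignored by CE, FL and LS, and under MSE it is fitted exactly by the output bias.

We write $\|g\|=\prod_l\|W_l\|_F$. A distribution is *separated at depth $L$ with norm $\Gamma$* if some depth-$L$ network $g^*$ has $\|g^*\|\le\Gamma$ and $yg^*(x)\ge1$ almost surely. Such a distribution is noiseless.

## 3 Understanding Loss Functions Through Depth

### 3.1 Two Types of Loss Functions

CE, FL and LS all satisfy the contrastive property of [4]. On test data a different distinction matters, namely whether the loss penalizes an output for being too confident.

**Definition 1 (Margin and target losses).** A *margin loss* is continuous, nonincreasing and unbounded above, and lies between two positive multiples of $e^{-at}$ on $t\ge0$ for some $a>0$. A *target loss* is $C^2$, has $\ell''>0$, and attains its minimum at some $t_*>0$.

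CE and FL are margin losses. LS and MSE are target losses, with $t_*=\log(2/\alpha-1)$ and $t_*=\beta$ respectively. Below, $c,C>0$ denote constants depending only on the losses and the depth, and $C_\varepsilon$ may also depend on $\varepsilon\in(0,1/4]$.

### 3.2 Test Performance at Global Optimality

**Theorem 1 (Separation at Every Depth).** *Fix finitely many margin and target losses, a depth $L\ge2$, and $\varepsilon$. For every sufficiently large $N_0$ there are a balanced noiseless distribution, a width $m_0$ and $\lambda_0>0$ with the following property. For every even $N$ with*

$$N_0\le N\le N_0^{\,1+L^{-L}},$$

*each statement below holds, for each loss concerned, with probability at least $1-\varepsilon$.*

- *(a) For a margin loss at depth $L$, all minimizers with $m\ge m_0$ and $\lambda\le\lambda_0$ have $\operatorname{err}\le\varepsilon$.*
- *(b) For a target loss at depth $L$, all minimizers, for all $m\ge1$ and all $\lambda>0$, have $\operatorname{err}\ge\frac12-\varepsilon$. Their training margins nevertheless all converge to $t_*$ as $\lambda\to0$.*
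- *(c) For either type of loss at depth $L+1$, all minimizers with $m\ge m_0$ and $\lambda\le\lambda_0$ have $\operatorname{err}\le\varepsilon$.*

The proof is in Appendix B. The data lie along nested curves at $L$ decreasing scales, and the label is the sign of the finest coordinate. A network can peel off one scale per hidden layer, so depth $L$ is just enough to recover that coordinate. We show that a depth-$L$ network of comparable norm is then almost affine in it, however wide the network is. Such a network separates the classes but cannot collapse them. A target loss therefore abandons the true feature and memorizes the training labels.

The failure in (b) survives tuning on the test set, since it holds for all widths and weight decays at once. The input dimension is large only to handle very small $\lambda$. In dimension $2L+1$, the same error gap holds for $\lambda\ge N^{-1/L}$ (Remark 1).

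Parts (a) and (c) follow from a general bound, proved by a standard margin argument.

**Theorem 2 (One More Layer Suffices).** *Let a distribution be separated at depth $L\ge2$ with norm $\Gamma\ge1$ by a network of width $m_0\ge2$. Let*

$$N\ge C\,\Gamma^2\varepsilon^{-2}\log^2(1/\varepsilon),\qquad \lambda_0=c\,\varepsilon\,\big(\Gamma\log(1/\varepsilon)\big)^{-2/L}.$$

*Train with a margin loss at depth $L$, or with either type of loss at depth $L+1$. Then with probability at least $1-\varepsilon$, all minimizers with $m\ge m_0$ and $\lambda\le\lambda_0$ have $\operatorname{err}\le\varepsilon$.*

It remains to ask how much data can replace the missing layer.

**Theorem 3 (Exponential Gap at Depth Two).** *For $L=2$, Theorem 1 holds on the range $N_0\le N\le\exp(N_0^{1/15})$.*

Call a loss *efficient at depth $L$* if there is a constant $A$ with the following property. Whenever a distribution is separated at depth $L$ with norm $\Gamma\ge1$, and $N\ge(\Gamma/\varepsilon)^A$, some width and weight decay make all depth-$L$ minimizers have $\operatorname{err}\le\varepsilon$ with probability at least $1-\varepsilon$. By Theorem 2, CE and FL are efficient at every depth.

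A threshold circuit has gates $\mathbf 1\{\sum_jw_jz_j>\theta\}$ with integer weights. Its size counts its inputs, its gates and the absolute values of its weights. The class $\mathsf{TC}^0_L$ consists of the function families with polynomial-size circuits of depth $L$, and $\mathsf{TC}^0=\bigcup_L\mathsf{TC}^0_L$.

**Theorem 4 (Equivalence with Circuit Collapse).** *Fix a target loss and $L\ge2$.*

- *(a) If the loss is efficient at depth $L$, then $\mathsf{TC}^0=\mathsf{TC}^0_L$.*
- *(b) If $\mathsf{TC}^0=\mathsf{TC}^0_L$, then the loss is efficient at every depth $L'\ge L+2$.*

Thus LS or MSE is efficient at some depth exactly when the hierarchy collapses. In particular, proving a superpolynomial gap at any depth $L\ge5$ would separate $\mathsf{TC}^0_3$ from $\mathsf{TC}^0$, a long-standing open problem [16].

## 4 Conclusion

Unlimited width, exact optimization and a perfect fit of the training set do not make the common losses interchangeable. At every depth, the loss alone can move the test accuracy from almost 100% to about 50% or below. For data separated with a margin, one additional layer restores a common guarantee.

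**What is not covered.** Our results concern two classes, fully connected networks and global minimizers. The distributions are constructed, so they do not contradict the image experiments of [4]. We prove collapse of the training outputs for target losses, but make no claim about hidden features. We also do not separate CE from FL, or LS from MSE.

---

# Appendices

**Organization and basic facts.** Appendices A, B, C and D prove Theorems 2, 1, 3 and 4, in that order. We use the following elementary facts.

- **(F1)** Rescaling layers and applying the AM–GM inequality shows that a minimizer of (1) minimizes $\widehat R(g)+\frac{\lambda L}2\|g\|^{2/L}$. In particular, no network of the same architecture and no larger norm has smaller risk.
- **(F2)** We have $|g(x)-g(x')|\le\|W_1(x-x')\|\prod_{l\ge2}\|W_l\|_F$.
- **(F3)** On a bounded set, $w\cdot x+b$ is a network of width one, any depth and norm $\|w\|$. Networks of equal depth can be added with $\|\sum_jg_j\|^{2/L}\le\sum_j\|g_j\|^{2/L}$.
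- **(F4)** The functions $\sigma(g+b)$ and $\sigma(g+b)-\sigma(g+b')$ are networks of depth $L+1$, with norms $\|g\|$ and $2\|g\|$.

Let $\mathcal U_1=\{w\cdot x:\|w\|\le1\}$. Let $\mathcal U_{l+1}$ be the convex hull of the functions $\pm(\sigma(h+b)-\sigma(b))$ with $h\in\mathcal U_l$ and $|b|\le2$. All these functions are 1-Lipschitz and vanish at $0$. The next lemma adapts the peeling argument of [17].

**Lemma 1.** *Every depth-$L$ network satisfies $g-g(0)\in\|g\|\,\mathcal U_L$. For $n$ i.i.d. inputs, with the supremum taken over all widths,*

$$\mathbb E\sup_{\|g\|\le B}\Big|\frac1n\sum_ig(x_i)-\mathbb Eg\Big|\le \frac{CB}{\sqrt n}.$$

*Moreover, the minimum of (1) is attained.*

*Proof.* A network of norm zero is constant. Otherwise normalize each $\|W_l\|_F$ to one. Let $h_l$ be the activation vector of layer $l$ minus its value at $x=0$, with $h_0=x$. If $W_l$ has nonzero rows $w_j$ and $\|a\|\le1$, then for suitable $b_j$,

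$$a\cdot h_l=\sum_ja_j\|w_j\|\Big[\sigma\Big(\frac{w_j}{\|w_j\|}\cdot h_{l-1}+b_j\Big)-\sigma(b_j)\Big],\qquad\sum_j|a_j|\|w_j\|\le1 .$$

Since $\|h_{l-1}\|\le2$, clipping $b_j$ to $[-2,2]$ leaves the bracket unchanged. Induction gives the first claim.

The Rademacher complexity of $\mathcal U_1$ is at most $2/\sqrt n$. Adding bounded constants, applying $\sigma$, adjoining negatives and taking convex hulls each preserve a bound of the form $C/\sqrt n$. Symmetrization gives the second claim.

The clipping also shows that hidden biases may be taken bounded in terms of the weights. On a sublevel set of (1) the weights are bounded. The output bias is then bounded too, because both labels occur and $\ell(t)\to\infty$ as $t\to-\infty$. Compactness gives the last claim. ∎

Apply Lemma 1 and McDiarmid's inequality, within each class, to the ramp $\sigma(1-yg)-\sigma(-yg)$. With probability at least $1-\varepsilon/2$, all networks with $\|g\|\le B$ satisfy

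$$\operatorname{err}(g)\le\frac{\#\{i:y_ig(x_i)<1\}}N+C\,\frac{B+\sqrt{\log(1/\varepsilon)}}{\sqrt N}.\tag{2}$$

## A Proof of Theorem 2

Consider a margin loss at depth $L$. Choose $T=C\log(1/\varepsilon)\ge2$ so that $\ell(t)\le\frac\varepsilon4\ell(t/2)$ for all $t\ge T$. Let $g$ be a minimizer and put $t=\|g\|/\Gamma$.

- If $t\ge T$, comparison with $tg^*$ gives $\widehat R(g)\le\ell(t)$. Hence $2g/t$, which has norm $2\Gamma$, has margin below one on at most an $\varepsilon/4$ fraction of the samples.
- If $t<T$, comparison with $Tg^*$ gives $\widehat R(g)\le\ell(T)+\frac{\lambda L}2(T\Gamma)^{2/L}\le\frac\varepsilon2\ell(1)$. Hence $g$ has margin below one on at most an $\varepsilon/2$ fraction.

In both cases (2) with $B=T\Gamma$ gives $\operatorname{err}(g)\le\varepsilon$.

At depth $L+1$, the network $h=\sigma(g^*+1)-\sigma(g^*-1)-1$ has norm at most $2\Gamma$ and equals $y$ almost surely. For a margin loss, repeat the argument with $h$ in place of $g^*$.

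For a target loss, $t_*h$ has the least possible risk. Every minimizer therefore has $\|g\|\le2t_*\Gamma$ and $\widehat R(g)-\ell(t_*)\le C\lambda\Gamma^{2/L}$. Each sample with margin below $t_*/2$ has excess loss at least $c$. Applying (2) to $2g/t_*$ finishes the proof. ∎

## B Proof of Theorem 1

### B.1 Main Proof

**Step 1: lifting a base problem.** A *base problem* is a law $Q$ of pairs $(u,\omega)$ with $\|u\|\le1$ and $\omega=\pm1$, in which both labels occur. Given $\zeta\in(0,1)$ and an integer $M$, put $\delta=\zeta^3$. Independently draw $(u,\omega)\sim Q$, a uniform sign $s$, and a uniform identifier $\xi\in\{1,\dots,M\}$. Set

$$x=(s,\ \delta e_\xi,\ \delta^2\iota_su),\qquad y=s\omega,\qquad\text{where }\ \iota_+u=(u,0),\quad\iota_-u=(0,u).\tag{3}$$

This defines a balanced distribution $\mathcal D(Q,\zeta,M)$. The identifiers will act as slack variables, as the extra coordinates do in [18].

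Suppose $\omega G^*(u)\ge1$ for a depth-$L$ network of norm $\Gamma_0$. Then $|G^*(0)|\le\Gamma_0$, because $G^*$ takes both signs on the unit ball. Writing $\iota_su=(u^+,u^-)$, we have

$$G^*(u^+)-G^*(u^-)+sG^*(0)=sG^*(u).$$

By (F3), $\mathcal D(Q,\zeta,M)$ is separated at depth $L$ with norm $C\delta^{-2}\Gamma_0$, for every $M$.

Fix $\zeta=c\varepsilon^3$ with $c$ small. We take

$$Q=(1-\zeta)Q_0+\zeta\nu,\qquad Q_0=\tfrac{1+\varepsilon}2\mu_++\tfrac{1-\varepsilon}2\mu_-,\tag{4}$$

where $\mu_\pm$ carries the label $\pm1$ and $\nu$ may carry both labels. Lemma 4 below proves part (b) whenever $N\ge\zeta^{-5}$, $M\ge N^3$, and

$$|\mathbb E_{\mu_+}G-\mathbb E_{\mu_-}G|\le\zeta^2\big(1+\mathbb E_\nu|G|\big)\quad\text{for all depth-}L\text{ networks with }\|G\|\le\sqrt N.\tag{5}$$

**Step 2: the base problem.** For $0<r\le1/2$, define scales and curves in $\mathbb R^L$ by

$$r_l=\frac{r^{l-1}}{2\sqrt L},\qquad\Phi_l(a)=(\underbrace{0,\dots,0}_{l-1},a,a^2,\dots,a^{L-l+1}).$$

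Let $a_1,\dots,a_{L-1}$ be independent and uniform on $[-1,1]$, and put

$$u=\sum_{l=1}^Lr_l\Phi_l(a_l),\qquad\omega=\operatorname{sign}a_L .$$

With $\theta=\zeta^2/4$, let $a_L=\pm\theta$ under $\mu_\pm$. Under $\nu$, let $a_L$ be an independent uniform sign.

**Step 3: separation at depth $L$.** The map $T_l(u)=u-r_l\Phi_l(u_l/r_l)$ removes the $l$-th summand once the earlier ones have been removed. Hence the last coordinate of $T_{L-1}\circ\cdots\circ T_1(u)$ is $r_La_L$.

Replace each monomial in $T_l$ by a piecewise linear interpolant on $[-2,2]$. Its slope is bounded by $C$ and has total variation at most $C$, for every mesh. Also $r_l\sigma(u_l/r_l-b)=\sigma(u_l-r_lb)$. The modified $T_l$ is therefore a network with one hidden layer in which the products of incoming and outgoing weight norms, summed over neurons, are at most $C$. After balancing each neuron, both weight matrices have Frobenius norm at most $C$, independently of $r$ and the mesh.

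The composition has depth $L$ and norm at most $C$. For a fine enough mesh it approximates $r_La_L$ within $\theta r_L/2$. So we may take $\Gamma_0=C/(\theta r_L)$.

Choose $r$ by $N_0=C_\varepsilon r^{-2(L-1)}$ with $C_\varepsilon$ large. Theorem 2 now gives parts (a) and (c) for all $N\ge N_0$.

**Step 4: verifying (5).** Define random points and boxes

$$o_l=\sum_{j<l}r_j\Phi_j(a_j),\qquad K_l=o_l+\{z:\ z_1=\dots=z_{l-1}=0,\ \|z\|_\infty\le2r_l\}.$$

The boxes are nested and lie in the unit ball. Measure how far a function is from being affine on $K_l$ by the seminorm

$$\Delta_l(h)=\min_w\operatorname{Lip}\big(h(u)-w\cdot u;\ K_l\big).$$

Lemmas 1 and 2 give $\mathbb E\Delta_L(G)\le C\|G\|\,r^{L^{1-L}}$.

Write $G[a]=G(o_L+r_Lae_L)$. The expression $G[\theta]-G[-\theta]-\theta(G[1]-G[-1])$ vanishes for affine $G$. In general, its absolute value is therefore at most $4\theta r_L\Delta_L(G)$. Taking expectations,

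$$|\mathbb E_{\mu_+}G-\mathbb E_{\mu_-}G|\le2\theta\,\mathbb E_\nu|G|+C\theta\|G\|\,r^{\,L-1+L^{1-L}} .$$

So (5) holds for all $N\le c\,(N_0/C_\varepsilon)^{1+1/((L-1)L^{L-1})}$. For large $N_0$, this range includes $N_0^{1+L^{-L}}$. Taking $M\ge N_0^6$ completes the proof. ∎

### B.2 Supporting Lemmas

**Lemma 2 (Linearization).** *For $1\le l\le L$ and $h\in\mathcal U_l$, we have $\mathbb E\Delta_l(h)\le Cr^{L^{1-l}}$.*

*Proof.* For $l=1$ the left side is zero. For the inductive step, since $\Delta_{l+1}$ is a seminorm that vanishes on constants, it suffices to treat $\sigma(h)$ with $h\in\mathbb R+\mathcal U_l$.

Condition on $a_1,\dots,a_{l-1}$. This fixes $K_l$ and $\Delta=\Delta_l(h)\le1$. Let $w$ attain $\Delta$ and be supported on coordinates $l,\dots,L$. Then $\|w\|\le2$.

If $h$ has no zero in $K_{l+1}$, then $\sigma(h)$ equals $h$ or $0$ throughout that box. In this case $\Delta_{l+1}(\sigma(h))\le\Delta$.

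If $h$ has a zero in $K_{l+1}$, we use

$$\Delta_{l+1}(\sigma(h))\le\operatorname{Lip}(h;K_l)\le\|w\|+\Delta .$$

In this case $|h(o_{l+1})|\le Cr\,r_l$. We also have $|h(o_{l+1})-h(o_l)-r_l\,w\cdot\Phi_l(a_l)|\le C\Delta r_l$. Together these give

$$|\pi(a_l)|\le C(\Delta+r),\qquad\text{where }\ \pi(a)=h(o_l)/r_l+w\cdot\Phi_l(a).$$

The polynomial $\pi$ has degree at most $L$, and its nonconstant coefficients are the entries of $w$. Thus $\max_{[-1,1]}|\pi|\ge c\|w\|$. By the Remez inequality [19], the set $\{a\in[-1,1]:|\pi(a)|\le\tau\}$ has measure at most $8(\tau/\max_{[-1,1]}|\pi|)^{1/L}$. Averaging over $a_l$ gives

$$\mathbb E_{a_l}\Delta_{l+1}(\sigma(h))\le\Delta+C\|w\|^{1-1/L}(\Delta+r)^{1/L}\le C(\Delta+r)^{1/L},$$

which also holds when $w=0$. Jensen's inequality and the induction hypothesis finish the proof. ∎

Next we describe the minimizers of a target loss on $\mathcal D(Q,\zeta,M)$. Put $I=[-2t_*,2t_*]$. Let $\mathcal E$ be the set of convex $C^1$ functions $\varphi$ with $\varphi(t_*)=\varphi'(t_*)=0$ that satisfy $c\le\varphi''\le C$ on $I$ and are affine on each side of $I$. They are uniformly Lipschitz, and

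$$\varphi(a)\ge\varphi(t)+\varphi'(t)(a-t)+c\min\{|a-t|,|a-t|^2\}\qquad(|t|\le t_*,\ a\in\mathbb R).\tag{6}$$

For a network $g$ on the inputs (3), define $G_s(u)=s\,g(s,0,\delta^2\iota_su)$.

**Lemma 3 (Minimizers at every weight decay).** *Let $Q$ be a base problem and $q=Q(\omega=1)$. Suppose $\zeta\le\min\{c,\,1-q,\,2q-1\}$, $N\ge\zeta^{-5}$ and $M\ge N^3$. With probability at least $1-\zeta$, every minimizer for a target loss, at any width and any $\lambda>0$, satisfies one of the following.*

- *(i) $\operatorname{err}(g)\ge1-q$.*
- *(ii) $\|G_\pm\|\le\sqrt N$, $\ \operatorname{err}(g)\ge\frac12\sum_sQ(\omega=-1,\ G_s>0)-\zeta$, and some $\varphi\in\mathcal E$ satisfies*

$$\frac12\sum_s\mathbb E_Q\,\varphi(\omega G_s)\le\min_{|t|\le t_*}\mathbb E_Q\,\varphi(\omega t)+C\zeta.\tag{7}$$

*On the same event, the training margins of the minimizers converge to $t_*$ as $\lambda\to0$.*

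*Proof.* Divide the sample into four cells according to $(s,\omega)$. We work on three events.

1. The identifiers $\xi_i$ are distinct. This fails with probability at most $1/N$.
2. Each cell count is within a factor $1\pm\zeta/4$ of its mean $NQ(\omega)/2$. By Chebyshev's inequality this fails with probability at most $C\zeta^2$.
3. In each cell, every depth-$(L+1)$ network in $u$ of norm at most $\delta t_*\sqrt N$ has empirical mean within $\zeta$ of its conditional mean. Given cell counts satisfying event 2, Lemma 1 and Markov's inequality bound the failure probability by $C\delta\zeta^{-3/2}=C\zeta^{3/2}$.

For small $\zeta$ these probabilities sum to at most $\zeta$. By event 2, each value of $s$ occurs at least $N/4$ times, and $\frac1N\sum_i\omega_i\ge\zeta/2$. Let $g$ be a minimizer and $P=\|g\|$.

**Case $P\le t_*$.** We prove (i). If $P=0$, then $g$ is constant and (i) is immediate.

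Otherwise put $g_s=g(s,0,0)$, so that $|g(x)-g_s|\le2\delta P$ on the support. If $|g_s|>2\delta P$ for both values of $s$, then the sign of $g$ depends only on $s$, and (i) follows.

Suppose instead that $|g_{s_0}|\le2\delta P$ for some $s_0$. Then $|g|\le3t_*$ on the support. Stationarity in the output bias, together with $\sum_iy_i=0$, gives

$$0=\sum_iy_i\big[\ell'(y_ig(x_i))-\ell'(0)\big]=\sum_ic_i\,g(x_i),\qquad c\le c_i\le C .$$

Hence $|g_{-s_0}|\le C\delta P$ as well, and convexity gives $\widehat R(g)\ge\ell(0)-C\delta P$.

On the other hand, consider the linear function $ts$ with $t=c'\zeta P$, for a small constant $c'$. It has norm at most $P$, and its risk is at most

$$\ell(0)-|\ell'(0)|\,t\zeta/2+Ct^2\le\ell(0)-c\zeta^2P .$$

Since $\delta=\zeta^3$, this contradicts (F1) for small $\zeta$.

**Case $P>t_*$.** We prove (ii). For $t\in\mathbb R$ and $\rho\in\mathbb R^N$, take the linear function with coefficient $t$ on $s$ and coefficient $y_i\rho_i/\delta$ on coordinate $\xi_i$. It has

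$$\text{margins }\ \omega_it+\rho_i\qquad\text{and norm }\ \big(t^2+\|\rho\|^2/\delta^2\big)^{1/2}.\tag{8}$$

The choice $t=0$, $\rho_i=t_*$ has the least possible risk. Comparison with it proves the last claim of the lemma, and gives $P\le t_*\sqrt N/\delta$. Hence

$$\|G_s\|\le\delta^2P\le\delta t_*\sqrt N\le\sqrt N .$$

The columns of $W_1$ belonging to unseen identifiers vanish, since they affect only the penalty. A test point with an unseen identifier thus has margin $\omega G_s(u)$. As $N/M\le\zeta$, the error bound in (ii) follows.

It remains to prove (7). Put $z_i=y_ig(x_i)$ and $\bar z_i=\omega_iG_{s_i}(u_i)$. By (F2) and event 1, $\|z-\bar z\|\le\delta P$. Define

$$R=\delta\sqrt{P^2-t_*^2}>0,\qquad\rho^0=\frac{R}{\delta P}(z-\bar z).$$

Then $\|\rho^0\|\le R$ and $|z_i-\rho_i^0-\bar z_i|\le\delta P-R\le\delta t_*$.

Let $e=\ell-\ell(t_*)$ and $E=\sum_ie(z_i)$. We have $E>0$. Otherwise, replacing $g$ by $(1-\eta)g$ would raise the risk by $O(\eta^2)$ and lower the penalty by an amount of order $\eta$.

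Every function (8) with $|t|\le t_*$ and $\|\rho\|\le R$ has norm at most $P$. By (F1), its total excess loss is at least $E$. Minimizing this excess is a convex problem, and Slater's condition holds because $R>0$. So there is a multiplier $\kappa\ge0$ with

$$E+\kappa R^2\le\sum_i\big[e(\omega_it+\rho_i)+\kappa\rho_i^2\big]\qquad\text{for all }|t|\le t_*,\ \rho\in\mathbb R^N .$$

If $\kappa=0$, the right side could be made zero, so $\kappa>0$. Define

$$\tilde e(a)=(1+1/\kappa)\min_\rho\big[e(a+\rho)+\kappa\rho^2\big].$$

Then, for all $|t|\le t_*$,

$$\sum_i\tilde e(z_i-\rho_i^0)\le(1+1/\kappa)(E+\kappa R^2)\le\sum_i\tilde e(\omega_it).$$

The function $\tilde e$ is convex and has its minimum value $0$ at $t_*$. The minimizing point $a+\rho$ lies between $a$ and $t_*$, and implicit differentiation gives

$$\tilde e''(a)=\frac{1+1/\kappa}{1/e''(a+\rho)+1/(2\kappa)} .$$

This is a weighted harmonic mean of $e''(a+\rho)$ and $2$. Hence $c\le\tilde e''\le C$ on $I$, uniformly in $\kappa$.

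Let $\varphi\in\mathcal E$ agree with $\tilde e$ on $I$. Since $\varphi\le\tilde e$ and $\varphi$ is Lipschitz,

$$\frac1N\sum_i\varphi(\bar z_i)\le\frac1N\sum_i\varphi(\omega_it)+C\delta\qquad(|t|\le t_*).\tag{9}$$

Finally,

$$\varphi(a)=\int_{-2t_*}^{t_*}\sigma(b-a)\varphi''(b)\,db+\int_{t_*}^{2t_*}\sigma(a-b)\varphi''(b)\,db .$$

By (F4) and event 3, the average of $\varphi(\omega G_s)$ in each cell is within $C\zeta$ of its conditional mean. All terms in (9) are nonnegative, and its right side is at most $C$. So by event 2, replacing cell frequencies by probabilities also costs at most $C\zeta$. This proves (7). ∎

**Lemma 4 (Chance-level error).** *Let $Q$ be given by (4), with $\zeta=c\varepsilon^3$. If $N\ge\zeta^{-5}$, $M\ge N^3$ and (5) holds, then Theorem 1(b) holds for $\mathcal D(Q,\zeta,M)$.*

*Proof.* We have $2q-1\ge(1-\zeta)\varepsilon-\zeta\ge\zeta$ and $1-q\ge\frac12-\varepsilon$. So Lemma 3 applies, and case (i) gives the claim.

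In case (ii), put $R_0(t)=\mathbb E_{Q_0}\varphi(\omega t)$. Then $R_0'(0)=\varepsilon\varphi'(0)\le-c\varepsilon$, $R_0'(t_*)>0$ and $R_0''\le C$. The minimizer $t$ of $R_0$ therefore lies in $[c\varepsilon,t_*]$, and it satisfies

$$\tfrac{1+\varepsilon}2\varphi'(t)=\tfrac{1-\varepsilon}2\varphi'(-t)=:\Lambda,\qquad|\Lambda|\le C .$$

Applying (6) at $t$ on $\mu_+$ and at $-t$ on $\mu_-$ gives

$$\mathbb E_{Q_0}\varphi(\omega G_s)\ge R_0(t)+\Lambda\big(\mathbb E_{\mu_+}G_s-\mathbb E_{\mu_-}G_s\big)+c\varepsilon^2Q_0(G_s\le0).$$

By (7), $\zeta\,\mathbb E_\nu\varphi(\omega G_s)\le C$, and so $\mathbb E_\nu|G_s|\le C/\zeta$. By (5), the middle term above is then at most $C\zeta$ in absolute value.

The right side of (7) is at most $(1-\zeta)R_0(t)+C\zeta$. Since $\varphi\ge0$, we obtain $\frac12\sum_sQ_0(G_s\le0)\le C\zeta/\varepsilon^2$. Therefore

$$\operatorname{err}(g)\ge(1-\zeta)\Big(\frac{1-\varepsilon}2-\frac{C\zeta}{\varepsilon^2}\Big)-\zeta\ge\frac12-\varepsilon.\qquad∎$$

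**Remark 1.** Deleting the identifiers leaves inputs of dimension $2L+1$. If $\lambda\ge N^{-1/L}$, comparison with the zero network gives $P\le C\sqrt N\le t_*\sqrt N/\delta$. The second case of Lemma 3 then goes through with $z=\bar z$, $\rho=0$ and $\tilde e=e$, and the first case is unchanged. So the error bound in Theorem 1(b) holds for these $\lambda$. This range overlaps $(0,\lambda_0]$ when the constant in Step 3 is large enough.

## C Proof of Theorem 3

We change only the base problem. The new one uses an inner-product target as in [20] and Chebyshev guards as in [11].

Let $k$ be large and even, and put $d=k^8$ and $\theta=k^{-3}$. Under the law $P_\rho$, let $(a_j,a_j')$, $j\le d$, be independent pairs of uniform signs with $\mathbb Ea_ja_j'=\rho$. Put

$$u=\frac{(a,a')}{\sqrt{2d}},\qquad v=\frac1d\sum_ja_ja_j',\qquad\omega=\operatorname{sign}v .$$

Let $P'_\rho$ be $P_\rho$ conditioned on $|v-\rho|\le\theta/2$. By Hoeffding's inequality, the discarded event has probability at most $2e^{-k^2/8}$. Take

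$$\mu_\pm=P'_{\pm\theta},\qquad\nu=\frac1k\sum_{j=1}^kP'_{\rho_j},\qquad\rho_j=\frac12\cos\frac{(2j-1)\pi}{2k}.$$

Since $k$ is even, $|\rho_j|\ge1/(2k)\ge\theta$. Hence $|v|\ge\theta/2$ on all the supports. The identity $a_ja_j'=|a_j+a_j'|-1$ shows that $2v/\theta$ is a depth-two network of norm $\Gamma_0=8\sqrt d/\theta=8k^7$.

Let $G$ be a depth-two network, and write $F(\rho)=\mathbb E_{P_\rho}G=\sum_jF_j\rho^j$. We claim that

$$\sum_{j\ge1}|F_j|\le\|G\|.\tag{10}$$

By Lemma 1, it suffices to treat $\sigma(z)$ with $z=w\cdot u+b\in[-3,3]$. On this interval,

$$\sigma(z)=\frac z2+\frac\pi4-\frac2\pi\sum_{j\text{ odd}}\frac{\cos jz}{j^2}.$$

The mean of $z$ does not depend on $\rho$, and the cosine coefficients have absolute sum $\pi/4$. The characteristic function of $(a,a')$ at $(\tau,\tau')$ is

$$\prod_j(\cos\tau_j\cos\tau_j'-\rho\sin\tau_j\sin\tau_j').$$

By Cauchy–Schwarz, each factor has absolute coefficient sum at most one as a polynomial in $\rho$. So does the product, and (10) follows.

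Let $\widetilde F$ be the truncation of $F$ to degrees below $k$. By (10), $|F-\widetilde F|\le2^{-k}\|G\|$ on $J=[-\frac12,\frac12]$. By discrete orthogonality, each Chebyshev coefficient of $\widetilde F$ on $J$ is at most $\frac2k\sum_j|\widetilde F(\rho_j)|$ in absolute value. Hence $\max_J|\widetilde F|\le2\sum_j|\widetilde F(\rho_j)|$.

Bernstein's inequality [19] states that $|\widetilde F'(\rho)|\le2k(1-4\rho^2)^{-1/2}\max_J|\widetilde F|$. It follows that

$$|\widetilde F(\theta)-\widetilde F(-\theta)|\le\frac{12}k\cdot\frac1k\sum_j|\widetilde F(\rho_j)| .$$

Conditioning changes each mean of $G$ by at most $4e^{-k^2/8}\|G\|$. Therefore

$$|\mathbb E_{\mu_+}G-\mathbb E_{\mu_-}G|\le\frac{12}k\,\mathbb E_\nu|G|+C2^{-k}\|G\| .$$

For large $k$, this gives (5) for all $N\le2^k$. Theorem 2 applies for $N\ge C_\varepsilon k^{14}$. Take $k$ to be the largest even integer with $C_\varepsilon k^{14}\le N_0$, and $M=2^{3k}$. For large $N_0$ we have $2^k\ge\exp(N_0^{1/15})$, and Lemma 4 completes the proof. ∎

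## D Proof of Theorem 4

We identify Boolean inputs with the cube $\{\pm1\}^n/\sqrt n$. For integer $z$,

$$\mathbf 1\{z>\theta\}=\sigma(z-\lfloor\theta\rfloor)-\sigma(z-\lfloor\theta\rfloor-1).$$

So an integer combination of depth-$(L-1)$ circuits is a depth-$L$ network. Its norm is polynomial in the total size and the coefficients.

### D.1 Main Proof

**Part (a).** Assume the loss is efficient at depth $L$. We first prove an approximation statement.

*Claim. There is $B=\operatorname{poly}(S)$ such that the following holds for large $S$. Let $v$ be an integer affine combination of depth-$(L-1)$ circuits, where the number of inputs, the number of terms, the sizes and the absolute coefficients are at most $S$. Then $f=\mathbf 1\{v=0\}$ has uniform distance less than $\eta=S^{-3}$ from $\mathbb R+B\,\mathcal U_L$ on the cube.*

*Choice of parameters.* The square $v^2$ is again such a combination, with $\operatorname{poly}(S)$ in place of $S$. Indeed, a product of two gates with input sums $z,z'\in[-S,S]$ is a function of the integer $z+(2S+1)z'$. It is therefore an integer affine combination of $O(S^2)$ gates applied to that integer.

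Put $k=S^4$, $p=k^{-3}$ and $\zeta=p^2$. For cube points $u_1,\dots,u_k$, label $u=(u_1,\dots,u_k)/\sqrt k$ by the sign $\omega$ of $2\sum_jv(u_j)^2-1$. By Step 1 of Appendix B.1, every base problem with these labels lifts to a distribution separated at depth $L$ with norm $\Gamma=\operatorname{poly}(S)$.

Fix an even $N=\operatorname{poly}(S)$ with $N\ge\max\{\zeta^{-5},(4\Gamma/p)^A\}$. Set $M=N^3$ and $B=k^2\sqrt N$.

*A dual witness.* Suppose the claim fails for this $B$. By the Hahn–Banach theorem, there is a signed measure $\psi$ on the cube, of total variation one, with

$$\psi(f)\ge\eta+\sup\{\psi(h):h\in\mathbb R+B\,\mathcal U_L\}.$$

Hence $\psi(1)=0$, and $|\psi(H)|\le\|H\|/B$ for every depth-$L$ network $H$. Scale $\psi$ down so that $\psi(f)=\eta$.

Write $\psi=\psi'-\nu'$, where $\psi'$ is supported on $\{v=0\}$ and $\nu'$ on $\{v\ne0\}$. The total variation of $\nu'$ lies in $(0,1]$. Let $\pi_1$ be the positive part of $\psi'$, scaled up to mass one. Then $\pi_0=\pi_1-\psi'$ is nonnegative, is supported on $\{v=0\}$, and has mass $1-\eta$. Telescoping gives

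$$\pi_1^{\otimes k}-\pi_0^{\otimes k}=\sum_{j=1}^k\pi_1^{\otimes(j-1)}\otimes(\psi+\nu')\otimes\pi_0^{\otimes(k-j)}.$$

Let $\nu$ be the average over $j$ of the measures $\pi_1^{\otimes(j-1)}\otimes|\nu'|\otimes\pi_0^{\otimes(k-j)}$, each normalized to mass one. Then $\nu$ carries the label $+1$, and $\mu=\pi_1^{\otimes k}$ carries the label $-1$.

Let $H$ be a depth-$L$ network with $\|H\|\le\sqrt N$. Fixing all blocks but one does not increase its norm. Also $\sup|H|\le\mathbb E_\nu|H|+2\sqrt N$, and $\pi_0^{\otimes k}$ has mass at most $e^{-S}$. The telescoping identity therefore yields

$$|\mathbb E_\mu H|\le(k+1)\,\mathbb E_\nu|H|+\frac1k+2\sqrt N e^{-S}.\tag{11}$$

*Contradiction.* Apply Lemma 3 to $Q=(1-p)\nu+p\mu$. In case (i), $\operatorname{err}(g)\ge p$. In case (ii), taking $t=t_*$ in (7) gives

$$\frac12\sum_s\big[(1-p)\,\mathbb E_\nu\varphi(G_s)+p\,\mathbb E_\mu\varphi(-G_s)\big]\le p\,\varphi(-t_*)+Cp^2.\tag{12}$$

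Hence $\mathbb E_\nu\varphi(G_s)\le Cp$, and (6) gives $\mathbb E_\nu|G_s-t_*|\le C\sqrt p$. By (11) with $H=G_s-t_*$, we get $\mathbb E_\mu G_s=t_*+o(1)$ as $S\to\infty$. Now (6) at $-t_*$ gives

$$\mathbb E_\mu\varphi(-G_s)\ge\varphi(-t_*)-o(1)+c\,\mu(G_s\le0).$$

Together with (12), this forces $\mu(G_s\le0)=o(1)$. So $\operatorname{err}(g)\ge p(1-o(1))-p^2$.

Thus, with probability at least $1-\zeta$, all minimizers at all widths and weight decays have error above $p/4$. This contradicts efficiency with $\varepsilon=p/4$, and proves the claim.

*Collapse.* Take a circuit of depth $L+1$ and size at most $S$. We may assume that its top threshold is a half-integer, so the top sum has margin $1/2$. Each gate feeding the top is a sum of at most $2S+1$ functions $\mathbf 1\{v=0\}$ as in the claim.

Replacing these functions by their approximations changes the top sum by at most $S(2S+1)\eta\le1/4$. The circuit is therefore the sign of a function in $\mathbb R+\operatorname{poly}(S)\,\mathcal U_L$ with margin one. By Lemma 5(b), it has an equivalent circuit of depth $L$ and size $\operatorname{poly}(S)$. Induction on the depth gives $\mathsf{TC}^0=\mathsf{TC}^0_L$.

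**Part (b).** Assume $\mathsf{TC}^0=\mathsf{TC}^0_L$. For each fixed depth, a single polynomial bounds the cost of converting circuits of that depth to depth $L$. Otherwise a sequence of counterexamples, padded with dummy inputs, would form a family in $\mathsf{TC}^0\setminus\mathsf{TC}^0_L$.

Let $g^*$ separate the distribution at depth $L'\ge L+2$ with norm $\Gamma$. Apply Lemma 5(a) with $\eta=c\varepsilon^2$. Let $S=\operatorname{poly}(\Gamma/\varepsilon)$ bound the number of gates, and put $\eta'=\eta/S$.

At each $x$, with probability at least $1-\eta$, every bottom gate has input $z=w\cdot x+b-\tau$ with $|z|\ge\eta'$. On this event the gate equals $\sigma(z/\eta')-\sigma(z/\eta'-1)$. Fix an outcome of the random circuit for which this holds, and the output is correct, outside a set of inputs of probability $2\eta$.

Convert the Boolean circuit above the bottom layer to depth $L\le L'-2$, and implement its gates by ReLUs. After an affine change of the output, this gives a depth-$L'$ network $h$ with

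$$|h|\le1,\qquad\|h\|\le B=\operatorname{poly}(\Gamma/\varepsilon),\qquad\Pr(h(x)\ne y)\le2\eta .$$

By Markov's inequality, with probability at least $1-\varepsilon/2$ we have $\widehat R(t_*h)-\ell(t_*)\le c'\varepsilon$. Here $c'$ can be made as small as needed through the constant in $\eta$.

Use the width of $h$, and choose $\lambda$ with $\frac{\lambda L'}2(t_*B)^{2/L'}=c'\varepsilon$. By (F1), every minimizer has excess risk at most $2c'\varepsilon$ and norm at most $CB$. Applying (2) to $2g/t_*$ gives $\operatorname{err}(g)\le\varepsilon$ once $N\ge\operatorname{poly}(\Gamma/\varepsilon)$. ∎

### D.2 Supporting Lemma

The following simulation is a version of that in [15] that does not depend on the width.

**Lemma 5.** *Let $l\ge2$ be fixed, $B\ge1$, and $g\in\mathbb R+B\,\mathcal U_l$.*

- *(a) For $\eta\in(0,\frac12)$, there is a random depth-$l$ circuit with $\operatorname{poly}(B,\log(1/\eta))$ gates that, at each $x$ with $|g(x)|\ge1$, outputs $\mathbf 1\{g(x)>0\}$ with probability at least $1-\eta$. Its bottom gates are $\mathbf 1\{w\cdot x+b>\tau\}$, where $w$ is real with $\|w\|\le1$, and $\tau$ is uniform on $[0,4]$ and independent of $(w,b)$. All other weights are $\pm1$.*
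- *(b) If $|g|\ge1$ on the $n$-dimensional cube, then $\mathbf 1\{g>0\}$ has a depth-$l$ threshold circuit of size $\operatorname{poly}(B,n)$.*

*Proof.* Fix an integer $k\ge1$. We show that for each $h\in\mathcal U_l$ there are a constant $h_0$, a random sign $\chi$, and a random depth-$(l-1)$ circuit $Z$ of the stated form with $O(k^{l-2})$ gates, such that

$$|h(x)-h_0-4\,\mathbb E[\chi Z(x)]|\le4(l-2)/\sqrt k\qquad\text{for all }x.\tag{13}$$

By the definition of $\mathcal U_l$, we can write $h=h_0+\mathbb E[\chi\,\sigma(h'+b)]$ with random $h'\in\mathcal U_{l-1}$ and $|b|\le2$. The function $z\mapsto4\Pr(\tau<z)$ is 1-Lipschitz and equals $\sigma(z)$ for $z\le4$.

For $l=2$, take $Z=\mathbf 1\{h'+b>\tau\}$. For $l>2$, replace $h'$ in this gate by $h_0'+\frac4k\sum_{j\le k}\chi_jZ_j$, using $k$ independent copies of its representation. Sampling adds at most $4/\sqrt k$ to the expected error. This proves (13) by induction.

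For (a), take $k=\lceil CB^2\rceil$, so that the resulting error in $g$ is at most $1/2$. Add a top gate that thresholds the average of $\lceil CB^2\log(1/\eta)\rceil$ independent copies of $\chi Z$. Hoeffding's inequality gives the claim.

For (b), round the bottom weights to multiples of $1/k$. On the cube this changes each bottom sum by at most $\sqrt n/k$, and adds at most the same amount to (13). After scaling, the bottom weights are integers of size $O(k)$. Take $k=\lceil CB^2n\rceil$ and $\eta=2^{-n-1}$. A union bound over the cube gives one circuit that is correct on every input. ∎
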